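# CANDIDATE LISTS FOR THE CONCAVE PRODUCTION-TRANSPORTATION PROBLEM AND GRAPHS WITHOUT SHORT CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the concave production-transportation problem with a fixed number $r$ of factories and $m$ customers, we determine how short a list of candidate solutions can be if it is prepared independently of the production cost, by polynomial sign tests that each involve at most $L$ factories or at most $L$ customers. The worst-case length is $\Theta(m^{e})$, where $e$ is the largest number of edges in a graph on $r$ vertices with no cycle of length at most $L$. In particular, the exponent $r(r-1)/2$ of Tuy's pairwise sorting algorithm is optimal for $L=2$. We also find the exponent of the corresponding list for planar networks and for logit random costs, and its exponent at a fixed production vector for unit demands and polynomially bounded integer costs.

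*Key words and phrases.* Concave production-transportation problem, cyclic exchange, local optima, cyclic monotonicity, girth, strongly polynomial-time algorithm.

## 1. The Problem

Consider $r\ge2$ factories and $m$ customers with demands $d_j>0$. Let $c_{ij}$ be the unit cost of shipping from factory $i$ to customer $j$, and let $h$ be a concave production cost on $R^r_+$. The production-transportation problem is

$$
\mathrm{PTP}(r)\qquad \min\ h(y)+\sum_{i,j}c_{ij}x_{ij}
\quad\text{s.t.}\quad \sum_jx_{ij}=y_i,\quad \sum_ix_{ij}=d_j,\quad x\ge0 .
$$

The single source uncapacitated concave cost flow problem with $r-1$ nonlinear arcs reduces to it, the $c_{ij}$ being shortest path lengths. For fixed $r$ both problems are solvable in strongly polynomial time [17], [18].

Tuy [16] gave a particularly simple algorithm. It sorts the differences $c_{kj}-c_{ij}$ for every pair of factories and cuts each sorted sequence in all possible places. This produces a list of at most $(m+1)^{r(r-1)/2}$ candidates which serves for every $h$. The exponent looks wasteful, since the underlying parametric linear program has only $\binom{m+r-1}{r-1}$ regions for generic costs (Develin and Sturmfels [5]; see also [4]). To single out those regions, however, one compares costs around cycles through all $r$ factories, whereas Tuy compares two factories at a time.

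We ask whether the large exponent is the price of working with pairs, and what is gained by working with $L$ factories at a time. Throughout, $r$ is fixed, $2\le L\le r$, and implied constants depend only on $r$ unless otherwise stated. Put

$$
e=e(r,L)=\max\{|E(H)| : H \text{ is a simple graph on } r \text{ vertices with no cycle of length}\le L\}.
$$

We show that the shortest possible list has worst-case length $\Theta(m^e)$ (Section 3). It can be taken to be the collection $\mathcal S_L$ of assignments made strictly dearer by every cyclic exchange of at most $L$ customers, and it can be generated in expected time $O(m^e+m\log m)$ (Section 7). The lower bound holds for all finite decision trees that are independent of $h$ and test polynomials involving at most $L$ factories or at most $L$ customers. It is not a lower bound for unrestricted algorithms for PTP($r$).

Sections 4–6 count $\mathcal S_L$ in three further situations. For $r\ge3$ the exponents of $m$ are as follows.

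| | $L=2$ | $L=3$ | any $L\ge3$ |
|---|---|---|---|
| arbitrary costs, worst case | $r(r-1)/2$ | $\lfloor r^2/4\rfloor$ | $e$ |
| planar networks, worst case | $3r-6$ | $2r-4$ | $e$ taken over planar $H$ |
| fixed $y$, unit demands, worst case | $(r-1)(r-2)/2$ | $\lfloor (r-2)^2/4\rfloor$ | $e-r+1$ |
| logit random costs, expectation | $(r-1)(r+2)/4$ | $r-1$ | $r-1$ |

The third row counts the strict local minima of the $L$-exchange heuristic for the ordinary transportation problem. For $L\ge3$ its upper bound is proved for polynomially bounded integer costs and up to a factor $m^\varepsilon$. All other entries hold up to constant factors.

The conditions defining $\mathcal S_L$ are not new. In mechanism design they are the strict forms of weak monotonicity ($L=2$) and cyclic monotonicity ($L=r$); see Rochet [14] and Saks and Yu [15]. They also occur in local search for optimal transport [10]. The closest counting result we know, apart from the case $L=r$, is that of Alon and Onn [1]. They count partitions of points into $p$ parts with pairwise disjoint convex hulls, and obtain the exponents $d\binom p2$ in dimension $d\ge3$ and $6p-12$ in the plane. Section 4 is modelled on their planar result. Expected numbers of local optima have been studied for multidimensional assignment [8] and for the travelling salesman problem [12]. We have not found the connection with girth, or the counts above for $L<r$, in the literature.

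## 2. Stable Assignments

Write $[n]=\{1,\dots,n\}$. An *assignment* is a map $\sigma:[m]\to[r]$, identified with the solution in which factory $\sigma(j)$ supplies all of $d_j$. It is *$L$-stable* if

$$
\sum_{s=1}^p\big(c_{i_{s+1}j_s}-c_{i_sj_s}\big)>0\qquad(i_{p+1}=i_1)\tag{1}
$$

whenever $2\le p\le L$ and the customers $j_1,\dots,j_p$ are served by distinct factories $i_s=\sigma(j_s)$. Let $\mathcal S_L$ be the collection of $L$-stable assignments, so that $\mathcal S_2\supseteq\dots\supseteq\mathcal S_r$. Put

$$
w_\sigma(i,k)=\min\{c_{kj}-c_{ij}:\sigma(j)=i\}\qquad(\min\emptyset=+\infty).
$$

Then $\sigma$ is $L$-stable if and only if every directed cycle with between $2$ and $L$ arcs has positive $w_\sigma$-weight.

In the algorithm of [16], one chooses a cut in the increasing sequence of differences $c_{kj}-c_{ij}$ for each pair $i<k$. Customers before the cut prefer $k$ to $i$, and the others prefer $i$ to $k$. If every customer prefers some factory to all the others, the cuts yield an assignment. The bound in [16] counts all choices of cuts, whether or not they come from a nonempty parameter cell.

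**Proposition 1.** *(i) For every concave $h$, some member of $\mathcal S_r$ is optimal for* PTP($r$).

*(ii) If the $m$ differences are distinct for every pair of factories, the assignments obtained from all choices of cuts are exactly the members of $\mathcal S_2$.*

*Proof.* (i) This is the parametric argument of [16]. Let $Q$ be the polyhedron of pairs $(y,z)$ such that $z\ge\langle c,x\rangle$ for some feasible $x$ with production vector $y$. The function $h(y)+z$ attains its minimum over $Q$ at a vertex. This vertex is the unique minimizer over $Q$ of some function $\langle t,y\rangle+z$. Hence each $j$ has a unique index $\sigma(j)$ minimizing $t_i+c_{ij}$, since a tie would give two minimizing vectors $y$. The assignment $\sigma$ is optimal, and (1) follows by adding the inequalities $t_{i_{s+1}}+c_{i_{s+1}j_s}>t_{i_s}+c_{i_sj_s}$.

(ii) For $p=2$, condition (1) says that in the sequence of the pair $i<k$ every customer of $k$ precedes every customer of $i$. This holds exactly when some cut separates the two groups. □

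## 3. Size of the Collection $\mathcal S_L$

**Proposition 2.** *For every real matrix $c$ one has $|\mathcal S_L|\le\sum_H m^{|E(H)|}=O(m^e)$, the sum being over the simple graphs $H$ on $[r]$ with no cycle of length at most $L$.*

*Proof.* A *pattern* consists of a set $J$ of customers and a pair $f_j$ of factories for each $j\in J$. Its graph is the multigraph on $[r]$ with edges $f_j$. A family $\mathcal A$ of assignments *shatters* the pattern if each of the $2^{|J|}$ choices $\sigma(j)\in f_j$ extends to a member of $\mathcal A$.

We use a form of Natarajan's lemma [13], [9]: $\mathcal A$ shatters at least $|\mathcal A|$ patterns. This is clear for $m=0$. For $m>0$ let $\mathcal A_i$ consist of the restrictions to $[m-1]$ of the members with $\sigma(m)=i$. Suppose a pattern on $[m-1]$ is shattered by exactly $a\ge1$ of the $\mathcal A_i$. Then $\mathcal A$ shatters this pattern and $\binom a2$ extensions of it to customer $m$. As $1+\binom a2\ge a$, the lemma follows by induction.

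Now let $\mathcal S_L$ shatter a pattern, and suppose $f_{j_s}=\{i_s,i_{s+1}\}$, $s=1,\dots,p$, is a cycle with $2\le p\le L$. One member of $\mathcal S_L$ sends every $j_s$ to $i_s$, and another sends every $j_s$ to $i_{s+1}$. The sum in (1) would then be both positive and negative. So the graph of the pattern is simple and has no cycle of length at most $L$. A given graph $H$ belongs to at most $m^{|E(H)|}$ patterns. □

The next lemma supplies matrices with many stable assignments.

**Lemma 1.** *Let $H$ be a simple graph on $[r]$ with no cycle of length at most $L$. Attach each customer $j$ to an edge $f_j$. Suppose the $m_f$ customers of each edge $f=\{i,k\}$ have distinct differences $c_{kj}-c_{ij}$. Suppose also that, for some $\rho_1,\dots,\rho_r$ and $\delta>0$,*

$$
|c_{ij}-\rho_i|\le\delta\quad(i\in f_j),\qquad c_{ij}-\rho_i>2L\delta\quad(i\notin f_j).
$$

*Then $|\mathcal S_L|\ge\prod_f(m_f+1)$.*

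*Proof.* For each $f=\{i,k\}$, $i<k$, choose $n_f\in\{0,\dots,m_f\}$. Send the $n_f$ customers of $f$ with the smallest differences to $k$, and the others to $i$. The sums (1) are unchanged when $\rho_i$ is subtracted from row $i$. Hence an exchange that moves some customer off its edge has a positive sum. Any other exchange follows edges of $H$. It therefore has $p=2$ and involves two customers of one edge, and again its sum is positive. □

Take $H$ with $e$ edges and $m_f\ge\lfloor m/e\rfloor$. Give the $p$-th customer of $\{i,k\}$ the cost $0$ at $i$, the cost $p$ at $k$, and the cost $2Lm+1$ elsewhere. With $\rho=0$ and $\delta=m$ we get

$$
|\mathcal S_L|\ge(m/e)^e\quad\text{for an integer matrix with }0\le c_{ij}\le2Lm+1.\tag{2}
$$

We now show that no other use of local information gives an essentially shorter list. Fix $r$, $m$ and the demands. A *screening procedure of order $L$* is a finite decision tree with the following properties.

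- Each inner node tests the sign of a real polynomial in the entries of $c$, and the entries occurring in it lie in at most $L$ rows or in at most $L$ columns.
- Each leaf carries a list of assignments.
- For every $c\ge0$ and every increasing concave $h$, the list at the leaf reached by $c$ contains an optimal solution of PTP($r$).

Neither the depth of the tree nor the degrees of the polynomials are restricted. By Proposition 1, testing all the sums (1) and returning $\mathcal S_L$ is such a procedure.

**Proposition 3.** *Every screening procedure of order $L$ has a leaf whose list contains at least $(m/e)^e$ assignments.*

*Proof.* We perturb a generic degenerate input, in the spirit of Erickson's adversary argument [6]. Take $H$ and $m_f$ as for (2). If $j$ is the $p$-th customer of $f=\{i,k\}$, $i<k$, put

$$
c_{lj}=v_{lj}\quad(l\ne k),\qquad c_{kj}=v_{ij}+u_f+p\delta .
$$

This defines a matrix $c(v,u,\delta)$.

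Let $\mathbb F$ be the field generated by the coefficients of all the tests. Choose numbers $t_1,\dots,t_r\in(0,1)$ and $\bar v_{lj}$ that are algebraically independent over $\mathbb F$. In the notation above, take $\bar v_{ij}\in(2,3)$ and $\bar v_{lj}\in(5,6)$ for $l\notin f$. Put $\bar u_f=t_i-t_k$. For $n\in\prod_f\{0,\dots,m_f\}$ let $c^n=c(\bar v,u^n,\delta)$, where $u^n_f=\bar u_f-(n_f+\frac12)\delta$.

For small $\delta>0$ the matrix $c^n$ is positive, and

$$
(t_k+c^n_{kj})-(t_i+c^n_{ij})=(p-n_f-\tfrac12)\delta,
$$

while the factories outside $f$ are dearer than both. So for $h(y)=\langle t,y\rangle$ the unique optimal solution sends exactly the first $n_f$ customers of $f$ to $k$. These solutions are distinct for distinct $n$. It remains to prove that all $c^n$ reach the same leaf when $\delta$ is small.

Consider a test $F$. Each entry occurring in $F$ is a linear form in $(v,u)$ plus a multiple of $\delta$. Let $\Lambda$ be the rational span of these forms. We claim that a member of $\Lambda$ free of the variables $v$ involves only variables $u_f$ with $f$ in a forest.

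If $F$ involves at most $L$ columns, at most $L$ edges occur, and these contain no cycle. Suppose $F$ involves at most $L$ rows. The variable $v_{ij}$ occurs only in $c_{ij}$ and $c_{kj}$, so it can cancel only if both $i$ and $k$ are among these rows. The edges of $H$ within a set of at most $L$ vertices again form a forest. This proves the claim.

The forms $t_i-t_k$ belonging to the edges of a forest are linearly independent. Hence the substitution $u_f=t_i-t_k$ is injective on $\Lambda$. If $z=(z_1,\dots,z_N)$ is a basis of $\Lambda$, its values $\bar z$ at $(\bar v,\bar u)$ are therefore algebraically independent over $\mathbb F$. Write

$$
F(c(v,u,\delta))=\sum_s\delta^sF_s(z),\qquad F_s\in\mathbb F[z].
$$

If every $F_s$ is the zero polynomial, then $F(c^n)=0$ for all $n$. Otherwise let $s$ be the least index with $F_s\ne0$. Then $F_s(\bar z)\ne0$ and $F(c^n)=\delta^s(F_s(\bar z)+O(\delta))$, so for small $\delta$ the sign is independent of $n$. There are finitely many tests and finitely many $n$, so one $\delta$ serves for all. □

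**Corollary 1.** *The maximum of $|\mathcal S_L|$ over all $c$, and the least worst-case list length of a screening procedure of order $L$, are both $\Theta(m^{e(r,L)})$.*

*Remark.* The extreme values $e(r,2)=r(r-1)/2$ and $e(r,r)=r-1$ are the exponents of [16] and [5]. Mantel's theorem gives $e(r,3)=\lfloor r^2/4\rfloor$, and $e(r,4)$ is of order $r^{3/2}$. For general $L$, evaluating the exponent is the classical extremal problem for girth; see [7]. Since a cycle on $r$ vertices shows that $e(r,r-1)\ge r$, no order below $r$ achieves lists of length $O(m^{r-1})$.

## 4. Planar Networks

Call $c$ *planar* if $c_{ij}$ is the finite distance from a node $p_i$ to a node $q_j$ in a planar directed graph with nonnegative arc lengths. Euclidean distances between points of the plane are of this kind: draw all the segments $p_iq_j$ and make their crossings into nodes. Let $e_{\rm pl}(r,L)$ be defined like $e(r,L)$, with $H$ required to be planar. For $r\ge3$ one has $e_{\rm pl}(r,2)=3r-6$ and $e_{\rm pl}(r,3)=2r-4$.

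**Proposition 4.** *The maximum of $|\mathcal S_L|$ over planar matrices is $\Theta(m^{e_{\rm pl}(r,L)})$. This order is attained by Euclidean distances.*

*Proof.* For the upper bound, by the proof of Proposition 2 it suffices to show that the graph $H$ of a shattered pattern is planar. Repeatedly deleting vertices of degree at most one, together with the customers on their edges, we may assume that all degrees are at least two.

For $i\in f_j$ choose a shortest path $Q_{ij}$ from $p_i$ to $q_j$. If $i\ne k$ and $j\ne j'$, then $Q_{ij}$ and $Q_{kj'}$ have no common node. Indeed, exchanging their tails at such a node would give $c_{kj}+c_{ij'}\le c_{ij}+c_{kj'}$, although some stable assignment sends $j$ to $i$ and $j'$ to $k$. Since all degrees are at least two, it follows also that $p_k\notin Q_{ij}$ for every vertex $k\ne i$ of $H$.

For each edge $f_j=\{i,k\}$, $i<k$, cut $Q_{ij}$ just before its first node on $Q_{kj}$, and keep $Q_{kj}$ whole. Let $B_i$ be the union of the resulting paths starting at $p_i$. The sets $B_i$ are connected and pairwise disjoint, and $B_i$ is adjacent to $B_k$ for every edge $\{i,k\}$. Thus $H$ is a minor of the network and is planar.

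For the lower bound let $H$ be an extremal planar graph. By Koebe's theorem [11], there are closed discs with disjoint interiors, one for each vertex, which touch exactly when the vertices are adjacent. Put factory $i$ at the centre of its disc, and let $\rho_i$ be the radius. Distribute the customers evenly over the edges. Place those of $\{i,k\}$ at distinct points of the segment joining the two centres, within distance $\delta$ of the point of contact. That point lies outside every other disc, so Lemma 1 applies for small $\delta$. □

## 5. Fixed Production Vector

Let all demands equal one, and let $\mathcal S_L(y)$ consist of the members of $\mathcal S_L$ with production vector $y$. Cyclic exchanges preserve $y$, so these are the strict local minima of the transportation problem with supplies $y$ under exchanges of at most $L$ customers. Put $q=e-r+1$.

There are at most $(m+1)^{r-1}$ vectors $y$. Hence (2) gives $|\mathcal S_L(y)|=\Omega(m^q)$ for some $y$ and some integer costs of size $O(m)$. We show that, for polynomially bounded integer costs, no vector $y$ has a larger exponent.

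**Proposition 5.** *(i) For all real $c$ and all $y$, $|\mathcal S_2(y)|\le(m+1)^{(r-1)(r-2)/2}$.*

*(ii) If $L\ge3$ and the costs are integers in $[0,U]$, $U\ge1$, then for every $\varepsilon>0$ and all $y$,*

$$
|\mathcal S_L(y)|\le C(r,\varepsilon)\,m^{q+\varepsilon}(\log 2U)^{r(r-1)/2}.
$$

*Proof.* If $\sigma,\sigma'$ are 2-stable and $\sigma(j)=i\ne k=\sigma'(j)$, then

$$
w_\sigma(i,k)\le c_{kj}-c_{ij}\le-w_{\sigma'}(k,i)<w_{\sigma'}(i,k).\tag{3}
$$

(i) For each pair $i<k<r$, record the number of customers with $c_{kj}-c_{ij}<w_\sigma(i,k)$. By (3), two members of $\mathcal S_2(y)$ with the same record differ only by moves to or from factory $r$. Again by (3), moves from $i$ to $r$ and from $r$ to $i$ cannot both occur. Since $y_i$ is the same for both assignments, neither occurs. So the record determines $\sigma$.

(ii) Deleting a factory does not increase $q$, because a pendant edge can be added to any graph. We may therefore assume that all $y_i>0$. The plan is to split $\mathcal S_L(y)$ into few classes, and to give each class at most $q$ approximate integer coordinates of size $O(m)$.

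*Classes.* The open interval $(-w_\sigma(k,i),\,w_\sigma(i,k))$ has length between $1$ and $2U$. Let $a_{ik}=a_{ki}\ge\frac12$ be the largest power of two smaller than this length. Choose a multiple $\theta_{ik}=-\theta_{ki}$ of $a_{ik}$ in the interval. Then $\theta_{ik}>w_\sigma(i,k)-2a_{ik}$. Applying stability in both directions around a cycle $\gamma$ of length at most $L$, we get

$$
\Big|\sum_{ik\in\gamma}\theta_{ik}\Big|\le2\sum_{ik\in\gamma}a_{ik}.\tag{4}
$$

Fix an integer $K>4L$, to be chosen later. Put two assignments in the same class if they have the same numbers $a_{ik}$ and the same residues $\theta_{ik}/a_{ik}\bmod K$. There are $O((K\log2U)^{r(r-1)/2})$ classes, and from now on we work in one of them. By the first two inequalities of (3),

$$
\theta'_{ik}-\theta_{ik}\ge Ka_{ik}\quad\text{whenever }\sigma(j)=i\ne k=\sigma'(j)\text{ for some }j.\tag{5}
$$

*A graph without short cycles.* We use the greedy spanner of [2]. Scan the pairs $\{i,k\}$ in order of nondecreasing $a_{ik}$, and select a pair unless its ends are already joined by a path of at most $L-1$ selected edges. The selected graph $H$ is connected and has no cycle of length at most $L$. Its space of circulations therefore has dimension $q'\le q$.

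Let $P_{ik}=-P_{ki}$ be the signed incidence vector of the edge $ik$ if it was selected, and of the path that caused its rejection otherwise. Put $P_{ii}=0$ and $a_{ii}=0$. By (4),

$$
|\theta_{ik}-\langle\theta,P_{ik}\rangle|\le2La_{ik}.\tag{6}
$$

Define

$$
\nu(\sigma,\sigma')=\sum_jP_{\sigma(j)\sigma'(j)},\qquad \mu(\sigma,\sigma')=\sum_ja_{\sigma(j)\sigma'(j)} .
$$

Since $y$ is fixed, $\nu(\sigma,\sigma')=-\nu(\sigma',\sigma)$ is an integer circulation on $H$, with entries of absolute value at most $m$. From (5) and (6),

$$
\langle\theta'-\theta,\nu(\sigma,\sigma')\rangle\ge(K-4L)\,\mu(\sigma,\sigma').\tag{7}
$$

*A norm on circulations.* For distinct $i,k,l$ put $Z_{ikl}=P_{ik}+P_{kl}+P_{li}$, and give it the weight $b_{ikl}=a_{ik}+a_{kl}+a_{li}$. As $L\ge3$, (4) and (6) give $|\langle\theta,Z_{ikl}\rangle|\le(2L+2)b_{ikl}$. These vectors span the circulations, because a cycle $i_1\dots i_p$ of $H$ equals $\sum_{s=2}^{p-1}Z_{i_1i_si_{s+1}}$.

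Choose a basis among them greedily in order of weight, and let $b_1,\dots,b_{q'}$ be its weights. Each $Z_{ikl}$ is then a combination of basis vectors of weight at most $b_{ikl}$. Let $z_1,\dots,z_{q'}$ be the coordinates of a circulation $z$ in this basis, multiplied by the least positive integer that makes them integers for all integer $z$. Put $\|z\|=\max_sb_s|z_s|$.

For given $r$ there are only finitely many possibilities for $H$, the paths and the basis. So there is a constant $C=C(r)$, independent of $K$, such that throughout the class

$$
\|Z_{ikl}\|\le Cb_{ikl},\qquad|\langle\theta,z\rangle|\le C\|z\|,\qquad|\nu_s(\sigma,\sigma')|\le Cm.
$$

By (7), $\mu\le2C\|\nu\|/(K-4L)$. In particular $\nu(\sigma,\sigma')=0$ implies $\sigma=\sigma'$. If $q'=0$ the class is a singleton, so assume $q'\ge1$.

Take three members $\sigma,\sigma',\sigma''$ of the class, and let $R$ bound the norms of their three vectors $\nu$. A customer assigned by them to $i,k,l$ contributes $Z_{ikl}$ to the sum of these vectors if $i,k,l$ are distinct, and contributes zero otherwise. The norm of the sum is thus at most $C$ times the sum of the three values of $\mu$. Hence

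$$
\|\nu(\sigma,\sigma')+\nu(\sigma',\sigma'')+\nu(\sigma'',\sigma)\|\le\eta R,\qquad\eta=\frac{6C^2}{K-4L}.\tag{8}
$$

*Counting.* Take $K$ so large that $\eta<\frac14$. Let $X$ be a subset of the class in which all norms $\|\nu(\sigma,\sigma')\|$ are at most $R$, and fix $\sigma_0\in X$. Call the index $s$ *active* if $b_s\le R<2Cmb_s/\eta$. Split $X$ according to the integers $\lfloor b_s\nu_s(\sigma_0,\sigma)/(\eta R)\rfloor$ for the active $s$. Each of these takes at most $3/\eta$ values.

For an inactive $s$, either $R<b_s$, so that $\nu_s$ vanishes on $X$, or $2Cmb_s\le\eta R$. Therefore any two members of one part satisfy $\|\nu(\sigma_0,\sigma')-\nu(\sigma_0,\sigma)\|\le\eta R$. By (8), they satisfy $\|\nu(\sigma,\sigma')\|\le2\eta R$.

Start from the whole class and repeat this splitting, replacing $R$ by $2\eta R$ each time. Once $R<\min_s b_s$, all parts are singletons. Each index is active in at most

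$$
T=1+\frac{\log(2Cm/\eta)}{\log(1/(2\eta))}
$$

rounds. So the class has at most $(3/\eta)^{qT}$ members. Apart from a factor depending on $r$ and $K$, this is $m$ to the power $q\log(3/\eta)/\log(1/(2\eta))$. The power tends to $q$ as $K\to\infty$, so a choice of $K$ depending on $r$ and $\varepsilon$ completes the proof. □

*Remark.* For $3\le L<r$ we do not know whether the factors $m^\varepsilon$ and $(\log2U)^{r(r-1)/2}$ can be removed.

## 6. Random Costs

In the *logit model* the costs are $c_{ij}=\alpha_i+\beta_j+\log E_{ij}$. Here $\alpha_i,\beta_j$ are arbitrary constants and the $E_{ij}$ are independent exponential variables of mean one. Stability does not depend on $\alpha$ and $\beta$, so we take them to be zero.

**Proposition 6.** *In the logit model, as $m\to\infty$,*

$$
\mathbb E|\mathcal S_2|\sim\pi^{(r-1)(r-2)/4}\,\frac{\Gamma(r/2)^r}{\Gamma(r^2/2)}\;m^{(r-1)(r+2)/4},
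\qquad
\mathbb E|\mathcal S_L|=\Theta(m^{r-1})\quad(L\ge3).
$$

*Moreover, for unit demands and $y_i/m\to p_i>0$,*

$$
\mathbb E|\mathcal S_2(y)|\sim(\pi m)^{(r-1)(r-2)/4}\prod_ip_i^{(r-2)/2}.
$$

*Proof.* Fix an assignment $\sigma$ giving $y_i\ge1$ customers to each factory $i$. Put

$$
s_i=\Big(\sum_{\sigma(j)=i}E_{ij}\Big)^{1/2},\qquad z_{ik}=s_is_k,\qquad Y_{ik}=\frac{s_i}{s_k}\min_{\sigma(j)=i}\frac{E_{kj}}{E_{ij}}\quad(i\ne k).
$$

The $s_i^2$ are independent gamma variables with shapes $y_i$. Given $s$, the $Y_{ik}$ are independent exponential variables with rates $z_{ik}$. The assignment is $L$-stable exactly when the product of the $Y_{ik}$ around every directed cycle of length at most $L$ exceeds one.

*The case $L=2$.* Given $s$, the probability of stability is $\prod_{i<k}\psi(z_{ik})$, where $\psi(z)=\int_0^\infty\exp(-x-z^2/x)\,dx$. The substitution $v=\sqrt x-z/\sqrt x$ gives

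$$
\psi(z)=\exp(-2z)\int_{-\infty}^\infty\exp(-v^2)\,\frac{v^2+2z}{\sqrt{v^2+4z}}\,dv .
$$

The fraction lies between $\sqrt z$ and $\sqrt z+|v|$, so

$$
\sqrt{\pi z}\le\exp(2z)\,\psi(z)\le\sqrt{\pi z}+1.\tag{9}
$$

For a simple graph $F$ on $[r]$ with $n$ edges and degrees $\Delta_i$, define

$$
T_F(y)=\frac{m!}{\prod_i y_i!}\;\mathbb E\Big[\exp\Big(-2\sum_{i<k}z_{ik}\Big)\prod_{ik\in F}\sqrt{\pi z_{ik}}\Big].
$$

By (9),

$$
T_{K_r}(y)\le\mathbb E|\mathcal S_2(y)|\le\sum_FT_F(y).\tag{10}
$$

The density of $s_i$ is $2s_i^{2y_i-1}\exp(-s_i^2)/\Gamma(y_i)$. The exponential factors therefore combine into $\exp(-(\sum_i s_i)^2)$, and Dirichlet's integral gives

$$
T_F(y)=\pi^{n/2}\,\frac{m!\,\Gamma(m+n/2)}{2\,\Gamma(2m+n)}\prod_i\frac{2\,\Gamma(2y_i+\Delta_i/2)}{y_i!\,\Gamma(y_i)} .
$$

By Stirling's formula the first fraction is asymptotic to $4^{-m}\sqrt{\pi m}\,(4m)^{-n/2}$. The $i$-th factor of the product is asymptotic to $4^{y_i}(2y_i)^{\Delta_i/2}/\sqrt{\pi y_i}$. Hence

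$$
T_F(y)\sim\pi^{(n-r+1)/2}\,m^{(1-n)/2}\prod_iy_i^{(\Delta_i-1)/2}\tag{11}
$$

as all $y_i\to\infty$, and the ratio of the two sides is bounded for all $y_i\ge1$. The exponents of the $y_i$ exceed $-1$, so summation over $y$ and a second Dirichlet integral yield

$$
\sum_yT_F(y)\sim\pi^{(n-r+1)/2}\,\frac{\prod_i\Gamma((\Delta_i+1)/2)}{\Gamma(n+r/2)}\;m^{(n+r-1)/2}.\tag{12}
$$

The complete graph dominates in (12), and also in (11) when $y_i/m\to p_i>0$. Assignments using fewer than $r$ factories are counted by the same formulas with a smaller $r$, and are negligible. Both assertions on $\mathcal S_2$ now follow from (10).

*The case $L\ge3$.* Almost surely each $y$ has a unique cheapest assignment for unit demands, and this assignment is $r$-stable. Thus $|\mathcal S_L|\ge\binom{m+r-1}{r-1}$.

For the upper bound it suffices to treat $L=3$. Condition on $s$ and number the factories so that $s_1$ is largest. Condition further on all $Y_{1i}$ and $Y_{i1}$. Stability requires $g_i=\log(Y_{1i}Y_{i1})>0$ for all $i>1$. For $1<i<k$ it also requires $-\log Y_{ki}<\log Y_{ik}$, and the two triangles on $1,i,k$ require the interval with these ends to meet

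$$
J=\big(-\log(Y_{1i}Y_{k1}),\ \log(Y_{1k}Y_{i1})\big),\qquad|J|=g_i+g_k .
$$

If it does, then either it contains the right end of $J$, or its own right end lies in $J$. Write $z=z_{ik}$ and suppose $z>1$. The first event has probability at most $\exp(-2z)$. The second has probability at most

$$
|J|\,\sup_{x>0}\,zx\exp(-zx-z/x)\le4z|J|\exp(-2z).
$$

Here we used $x+1/x\ge2$ for $x\le4$, and $x+1/x\ge2+x/2$ for $x\ge4$.

Put $\xi_i=4z_{1i}g_i$ if $z_{1i}>1$, and $\xi_i=0$ otherwise. Since $z_{ik}\le\min(z_{1i},z_{1k})$, the conditions on the pair $i,k$ hold with probability

$$
O\big(\exp(-2z_{ik})(1+\xi_i)(1+\xi_k)\big).
$$

This bound is trivial when $z_{ik}\le1$. The conditions for different pairs are conditionally independent.

We now integrate over $Y_{1i}$ and $Y_{i1}$. For $z=z_{1i}>1$ and $v\ge0$,

$$
\Pr(zg_i>v\mid s)=\psi\big(z\exp(v/(2z))\big)\le\psi(z+v/2)=O\big(\sqrt z\exp(-2z-v/2)\big).
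$$

Together with (9), this shows that for every value of $z_{1i}$ the conditional expectation of $(1+\xi_i)^{r-2}\mathbf 1_{g_i>0}$ is $O((1+\sqrt{z_{1i}})\exp(-2z_{1i}))$. Consequently

$$
\Pr(\sigma\in\mathcal S_3\mid s)=O\Big(\exp\Big(-2\sum_{i<k}z_{ik}\Big)\prod_{i>1}(1+\sqrt{z_{1i}})\Big).
$$

Expanding the product, and summing over the possible choices of the factory numbered $1$, we bound $\mathbb E|\mathcal S_3(y)|$ by a constant times $\sum T_F(y)$ over the graphs $F$ with at most $r-1$ edges. By (12), applied also with fewer factories, the total over $y$ is $O(m^{r-1})$. □

Thus in this model the expected length of Tuy's list has the order of the geometric mean of $m^{r-1}$ and $m^{r(r-1)/2}$, while comparisons within triples already give the optimal order.

## 7. Construction of the Collection $\mathcal S_L$

Stability and $w_\sigma$ are defined in the same way for assignments of a subset of the customers. Say that a stable partial assignment $\sigma$ *covers* $j$ at $i$ if $c_{kj}-c_{ij}\ge w_\sigma(i,k)$ for all $k\ne i$. By 2-stability this happens for at most one $i$, and every stable extension of $\sigma$ to $j$ must send $j$ to $i$. Doing so leaves $w_\sigma$ unchanged.

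This leads to the following search.

1) Order the customers at random. Start with the empty assignment and with all customers in a waiting list.

2) Take the first waiting customer and assign it to each factory in turn. Update $w$, and discard the branch if some cycle of length at most $L$ has nonpositive weight.

3) In each surviving branch, assign all covered customers and remove them from the waiting list. If customers remain, return to 2). Otherwise report $w$, the vector $y$ and the transportation cost.

The search reports each member of $\mathcal S_L$ once, and the assignment can be read off from $w$. All its tests involve at most $L$ factories and at most $L$ customers.

**Proposition 7.** *The expected number of operations of the search is $O(m^e+m\log m)$. For planar costs, $e$ may be replaced by $e_{\rm pl}(r,L)$.*

*Proof.* We use the analysis of randomized incremental constructions due to Clarkson and Shor [3]. The work at a node is $O(1)$ plus a constant times the length of its waiting list.

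Call a customer *essential* for $\sigma$ if it is not covered by the assignment of the other customers. Such a customer is the unique minimizer in some $w_\sigma(i,k)$, so there are at most $b=r(r-1)$ of them. Let $A_s$ be the number of nodes created by assigning the $s$-th customer in step 2). These nodes correspond to distinct stable assignments of the first $s$ customers for which the $s$-th is essential. Given the set of the first $s$ customers, the $s$-th is uniformly distributed in it. Hence Proposition 2 gives $\mathbb EA_s=O(s^{e-1})$.

Let $B_s$ be the number of stable assignments of the first $s$ customers that do not cover the $(s+1)$-st. By the same symmetry, the waiting lists of the nodes counted by $A_s$ have expected total length at most $(m-s)(b/s)\,\mathbb EB_s$.

An assignment counted by $B_s$ determines a node, created at some time $s'\le s$, whose waiting list begins with the $(s+1)$-st customer. No node arises twice in this way, so $\sum_sB_s/s\le\sum_sA_s/s$. The expected work is therefore

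$$
O\Big(m+m\sum_{s=1}^m\frac{\mathbb EA_s}{s}\Big)=O\Big(m\sum_{s=1}^ms^{e-2}\Big)=O(m^e+m\log m).
$$

For planar costs use Proposition 4 in place of Proposition 2. □

Evaluating $h$ once for each reported candidate then solves PTP($r$), by Proposition 1. By Proposition 3, no screening procedure of order $L$ can improve the worst-case number of candidates by more than a constant factor.
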